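\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setup}[theorem]{Setup}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathcal Q}
\newcommand{\T}{\mathcal T}
\newcommand{\G}{\mathcal G}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Set coherences and optimal recovery from partially deterministic samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recovery of a signal from noisy rows of a unitary matrix chosen by Bernoulli selectors, for priors whose differences lie in a union of subspaces. Plan, Scott and Yilmaz proved a guarantee whose sample complexity is the product of a coherence and the logarithm of the number of subspaces. We replace their condition by a weaker one, which only asks that sets of rows likely to be missed carry little energy. For generic priors this turns the product into a sum. Under the weaker condition we give a decoder whose squared error is, with high probability, at most $1+C\Gamma$ times the squared distance to the prior, plus a denoising term. Here $\Gamma$ is an explicit complexity of the sampling weights. For real measurements and small failure probability, we prove a matching lower bound for every union of subspaces, every choice of weights and every decoder.
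\end{abstract}

\noindent\textbf{Keywords:} Compressed sensing; Bernoulli sampling; Oracle inequalities; Denoising; Generative models.

\section{Introduction}

In many imaging problems a signal $x_0\in\R^n$ can be measured only against the rows of a fixed unitary matrix $F$, and one must decide which rows to use. Suppose that $x_0$ is near a prior set $\Q$ whose differences lie in $M$ subspaces of dimension at most $\ell$. Sparse vectors and ranges of ReLU networks are the usual examples. Variable-density sampling favours the rows with large local coherences $\alpha_i$ \cite{PVW,KW}. With Bernoulli selectors, the most important rows can be taken with probability one.

The sharpest guarantee we know in this setting is due to Plan, Scott and Yilmaz \cite[Theorem 2.8]{PSY}, and builds on \cite{PSSY}. They use the weights $w_i^\circ=\min(1,m\alpha_i^2/L^2)$, where $L=L(\alpha,m)\le\|\alpha\|$ makes the weights sum to $m$. If
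\begin{equation}\label{old-m}
m\gtrsim L^2\log(20\ell M/\delta),
\end{equation}
then, with probability $1-\delta$ and in the notation of Setup~\ref{setup}, preconditioned least squares satisfies
\begin{equation}\label{old-err}
\|\hat x-x_0\|\le \frac{9\sigma\nu_0}{\sqrt m}\Big(\sqrt\ell+\sqrt{\log M}+\sqrt{\log\tfrac{20}\delta}\Big)+\|x^\perp\|+6\|SDFx^\perp\|+\tfrac32\sqrt\varepsilon ,
\end{equation}
where $\nu_0^2=\min\{5L^2/(4\delta)+m/n,\ L^2/(n\min_i\alpha_i^2)\}$.

This result has two limitations. First, \eqref{old-m} is a product, and for generative priors it is quadratic in the latent dimension. Berk et al.\ \cite{Berk} asked whether this dependence can be improved. The general condition of Adcock, Cardenas and Dexter \cite{ACD} is also a product, of a variation and an entropy term. Second, the mismatch term $\|SDFx^\perp\|$ is heavy-tailed: at confidence $1-\delta$ it can be of order $\|x^\perp\|/\sqrt\delta$. Bounds in terms of $\|x^\perp\|$ are known in expectation for truncated estimators, with a constant factor in general \cite{ACD} and a factor tending to one for a single subspace \cite{CM}.

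We address both limitations by measuring the coherence of \emph{sets} of rows.
\begin{itemize}
\item \textbf{A weaker sampling condition.} We replace \eqref{old-m} by $\Gamma(w)\le c$, with $\Gamma$ as in Definition~\ref{def:gamma}. This follows from \eqref{old-m} and still gives \eqref{old-err}. For generic priors it holds with $m\asymp\ell+\log(M/\delta)$.
\item \textbf{Leading constant one.} A different decoder removes $\|SDFx^\perp\|$. Its squared error is at most $(1+C\Gamma)\|x^\perp\|^2$ plus a noise term, and $\delta$ enters only through $\log(1/\delta)$.
\item \textbf{Optimality for each prior.} For real measurements and $\log(1/\delta)\ge\ell+\log M$, the excess $\Gamma$ cannot be improved by any decoder, up to constant factors in the excess and in the weights.
\item \textbf{Optimized weights.} In the same regime the best weights are given by the formula of \cite{PSY}, with the local coherences replaced by clipped ones.
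\end{itemize}

\textbf{Origins of the method.} Lower bounds on the smallest eigenvalue under small-ball or moment assumptions are due to Koltchinskii and Mendelson \cite{KM}, Oliveira \cite{Oli} and Yaskov \cite{Yas}, who already uses clipped second moments. Tropp \cite{Tropp} reduces the lower tail to that of a Gaussian matrix, which must then be estimated. We need a bound in which no logarithm multiplies the local coherence, and we prove one by letting the random matrix act on orthogonal polynomial expansions. This viewpoint appears in \cite{Hei,BKNPW}; we combine it with a barrier argument in the spirit of \cite{BSS}. The decoder adapts the trimmed mean of Lugosi and Mendelson \cite{LM} and two-point aggregation \cite{Aud,DRZ}. Mendelson \cite{Men} proved oracle inequalities with leading constant one for i.i.d.\ heavy-tailed regression over nonconvex classes.

\textbf{Structure.} Section~\ref{s:main} states the main theorem and its converse. Section~\ref{s:rec} gives two recovery lemmas and defines the decoder. Section~\ref{s:vds} contains the estimates for random samples, Section~\ref{s:opt} optimizes the weights, and Section~\ref{s:toy} gives examples. Proofs are in Section~\ref{s:proofs}.

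\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite (psd) order. The field $\mathbb K$ is $\R$ or $\mathbb C$. A standard complex Gaussian has independent $\mathcal N(0,1)$ real and imaginary parts. We put $w(I)=\sum_{i\in I}w_i$ and $a_+=\max(a,0)$, and $\Pi_\Q$ selects a nearest point of $\Q$. The constants $C$, and those hidden by $\lesssim$, are absolute and may change between occurrences.

\section{Main result}\label{s:main}

We work in the model of \cite{PSY}, written row by row.

\begin{setup}\label{setup}
\textbf{Prior and true signal.} The set $\Q\subseteq\R^n$ is closed and nonempty, and $\Q-\Q\subseteq\T=U_1\cup\dots\cup U_M$, where the $U_j$ are subspaces with $1\le\dim U_j\le\ell$. The signal is $x_0\in\R^n$, and $x^\perp=x_0-\Pi_\Q x_0$.

\textbf{Measurement acquisition.} The unitary matrix $F\in\mathbb K^{n\times n}$ has rows $f_i^*$. Let $w\in(0,1]^n$ and $m=\sum_iw_i$, and let $\xi_i\sim\mathrm{Ber}(w_i)$ be independent. Whenever $\xi_i=1$ we observe
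\[
y_i=f_i^*x_0+\sigma g_i/\sqrt n ,
\]
where the $g_i$ are independent standard Gaussians in $\mathbb K$, independent of $\xi$. The measurements in \cite{PSY} are $\sqrt{n/m}\,y_i$. The \emph{unsaturated} rows form the set $V=\{i:w_i<1\}$.

\textbf{Signal reconstruction.} The preconditioned matrix $SDF$ of \cite{PSY} has rows $f_i^*/\sqrt{w_i}$ for $\xi_i=1$. We denote by $\hat x$ any point of $\Q$ that minimizes $\sum_i\xi_i|f_i^*x-y_i|^2/w_i$ over $\Q$ up to an additive error $\varepsilon$. A second estimate $\tilde x$ is given in Definition~\ref{def:dec}.

Throughout, $0<\delta\le1/4$ and $\Lambda=\log(2\ell M/\delta)$.
\end{setup}

\begin{definition}[Set coherence]
The \emph{coherence} $\alpha(I)\ge0$ of $I\subseteq[n]$ is given by
\[
\alpha(I)^2=\max_{h\in\T,\ \|h\|=1}\ \sum_{i\in I}|f_i^*h|^2 .
\]
The local coherences are $\alpha_i=\alpha(\{i\})$.
\end{definition}

A set of unsaturated rows is likely to be missed when its total weight is small. We record how much energy such a set can carry.

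\begin{definition}[Complexity of the weights]\label{def:gamma}
For $t\ge1$ let
\[
\mu_t(w)=\max\{\alpha(I)^2: I\subseteq V,\ w(I)\le t\},\qquad r(w)=\max_{i\in V}\alpha_i^2/w_i,
\]
with $r(w)=0$ if $V$ is empty. Define
\[
\Gamma=\Gamma(w)=\min\{r(w),\mu_\ell(w)\}+\mu_\Lambda(w).
\]
\end{definition}

Raising the weights cannot increase $\Gamma$. Since $\alpha(I)^2\le\sum_{i\in I}\alpha_i^2$, we have $\mu_t\le tr$, and hence
\begin{equation}\label{compare}
\Gamma(w^\circ)\le(1+\Lambda)\,r(w^\circ)=(1+\Lambda)L^2/m .
\end{equation}
This bound is lossy whenever different rows attain their local coherences at different vectors.

\begin{theorem}[Bernoulli CS under a set coherence condition]\label{main}
There are absolute constants $c\in(0,1)$ and $C$ such that the following holds under Setup~\ref{setup} whenever $\Gamma(w)\le c$.
\begin{enumerate}
\item[(a)] For each $x_0\in\R^n$, with probability at least $1-\delta$,
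\[
\|\tilde x-x_0\|^2\le\big(1+C\,\Gamma(w)\big)\|x^\perp\|^2+\frac{C\sigma^2}{n\min_iw_i}\Big(\ell+\log\frac M\delta\Big).
\]
\item[(b)] With probability at least $1-\delta$, for all $x_0\in\R^n$ simultaneously,
\begin{equation}\label{ls}
\|\hat x-x_0\|\le\frac{3\sigma\nu}{\sqrt m}\Big(\sqrt\ell+\sqrt{2\log\tfrac{4M}\delta}\Big)+\|x^\perp\|+3\|SDFx^\perp\|+\tfrac32\sqrt\varepsilon,
\end{equation}
where $\nu^2=\min\{9m\,r(w)/(2\delta)+m/n,\ m/(n\min_iw_i)\}$.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with \cite{PSY}]
By \eqref{compare}, condition \eqref{old-m} implies $\Gamma(w^\circ)\le c$. For $w=w^\circ$ we have $18\nu^2\le81\nu_0^2$, so (b) implies \eqref{old-err}. Still assuming only \eqref{old-m}, take the weights $\max(w_i^\circ,m/n)$, which sum to at most $2m$. Such a floor is standard in importance sampling \cite{Hes}. Then (a) gives
\[
\|\tilde x-x_0\|^2\le\Big(1+\frac{CL^2\Lambda}m\Big)\|x^\perp\|^2+\frac{C\sigma^2}m\Big(\ell+\log\frac M\delta\Big).
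\]
\end{remark}

The converse applies, for instance, when $\Q$ is any finite union of subspaces and $\T=\Q-\Q$.

\begin{theorem}[Lower bound for all decoders]\label{lower}
Let $\mathbb K=\R$ and $\sigma=0$, and let every vector of $\T$ be a multiple of a vector of $\Q-\Q$. Suppose that, for each $x_0$, some fixed and possibly randomized decoder has squared error at most $(1+\kappa)\|x^\perp\|^2$ with probability at least $1-\delta$, where $\kappa>0$. Then the weights $w_i'=\min(15w_i,1)$ satisfy
\[
\mu_{3\log(1/\delta)}(w')\le\kappa .
\]
In particular, $\Gamma(w')\le2\kappa$ if $\log(1/\delta)\ge\ell+\log M$.
\end{theorem}

\begin{remark}[Scope]
When $\log M\gtrsim\ell$, as in the usual descriptions of sparse and generative priors, taking $\log(1/\delta)\ge\ell+\log M$ changes \eqref{old-m} only by a constant factor. For constant $\delta$ our two bounds need not match, and special priors such as sparse vectors can admit better results. The decoder in (a) needs neither $\sigma$ nor $\|x^\perp\|$, but we do not claim that it is efficient. Its output is the midpoint of two points of $\Q$.
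\end{remark}

\section{General signal recovery}\label{s:rec}

Least squares needs only the lower half of the restricted isometry property. The next lemma is a variant of \cite[Theorem 3.3]{PSSY}. Let $\Phi=SDF$, and let $\widetilde D$ be diagonal with entries $\sqrt{m/(nw_i)}$ for the sampled rows.

\begin{lemma}[Least squares under a lower isometry]\label{lem:ls}
Fix the sampled rows and a number $\nu$. Suppose that $\|\Phi h\|\ge\frac23\|h\|$ and $\|\widetilde D\Phi h\|\le\nu\|\Phi h\|$ for all $h\in\T$. Then, with probability at least $1-\delta/4$, \eqref{ls} holds with this $\nu$ for all $x_0$.
\end{lemma}

For leading constant one, it is enough to know the correlations of $x_0$ with $\T$.

\begin{lemma}[Recovery by two projections]\label{lem:agg}
Suppose that $|\langle h,z-x_0\rangle|\le E\|h\|$ for all $h\in\T$. Let $a=\Pi_\Q z$ and $b=\Pi_\Q\big(z+\frac12(z-a)\big)$. Then
\[
\big\|\tfrac12(a+b)-x_0\big\|^2\le\|x^\perp\|^2+9E^2 .
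\]
\end{lemma}

We estimate these correlations by trimmed sums. Let $A_{j,i}$ be the psd operator on $U_j$ with $\langle h,A_{j,i}h\rangle=|f_i^*h|^2$. It has rank at most two, and $\sum_iA_{j,i}=\Id$. Put
\[
H_j=\{i\in V:\tr A_{j,i}>2\Gamma w_i\}.
\]
A \emph{direction} is a pair $(j,h)$ with $h$ a unit vector in $U_j$. A \emph{batch} $(K,R,p)$ consists of disjoint sets $K,R$ of sampled rows and numbers $p_i>0$. For $q\in\R^n$ and $J\subseteq[n]$, let $c_i=\re\big(\overline{f_i^*h}\,(y_i-f_i^*q)\big)$ and
\[
T_q(j,h;J)=\sum_{i\in K}c_i+\sum_{i\in R\setminus(H_j\cup J)}\frac{c_i}{p_i},\qquad
\Psi_q(j,h)=\min_{|J|\le k}\ \max_{|J'|\le k}T_q(j,h;J\cup J').
\]
Here $k=\lceil C_1\Lambda\rceil$, with the absolute constant $C_1$ of Lemma~\ref{lem:trim}.

\begin{definition}[Trimmed decoder]\label{def:dec}
Assign each sampled row of $V$ to $R_1$ or $R_2$ by an independent fair coin. Let $K_1=[n]\setminus V$ and $K_2=K_1\cup R_1$. Form $\Psi^{(1)}$ from $K_1,R_1$ and $p_i=w_i/2$, and form $\Psi^{(2)}$ from $K_2,R_2$ and $p_i=w_i/(2-w_i)$.
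\begin{enumerate}
\item Let $q_1$ minimize $\sup_{(j,h)}\Psi^{(1)}_q(j,h)$ over $q\in\Q$. If there is no minimizer, take any $q_1\in\Q$.
\item Let $z\in\R^n$ minimize $\sup_{(j,h)}|\Psi^{(2)}_{q_1}(j,h)-\langle h,z-q_1\rangle|$.
\item Return $\tilde x=\frac12(a+b)$, with $a,b$ as in Lemma~\ref{lem:agg}.
\end{enumerate}
\end{definition}

Step 2 is a best approximation from a finite-dimensional space, so its minimum is attained.

\section{Variable-density sampling}\label{s:vds}

The complexity $\Gamma$ enters the proofs only through the following lemma.

\begin{lemma}[Heavy rows carry little energy]\label{lem:heavy}
Let $t\ge1$ and $\gamma\ge\mu_t(w)$, and let $h\in\T$ be a unit vector. Then $I=\{i\in V:|f_i^*h|^2>2\gamma w_i/t\}$ satisfies $\alpha(I)^2\le\gamma$. Moreover, $\alpha(H_j)^2\le\Gamma$ for every $j$.
\end{lemma}

We write $I(h)$ for this set $I$ when $t=\Lambda$ and $\gamma=\Gamma$. In the next inequality, the summands need only be small by a constant. The exponent depends on a separate parameter $\rho$, which concerns one vector at a time.

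\begin{theorem}[Lower tail under clipping]\label{tail}
Let $A_0,\dots,A_N$ be real psd matrices of size at most $\ell$ with $\sum_{i\ge0}A_i\preceq\Id$. Let $\xi_i\sim\mathrm{Ber}(p_i)$ be independent, with $0<p_i<1$, and put $X=A_0+\sum_{i\ge1}\xi_iA_i/p_i$. Suppose that $u,\theta\in(0,1)$ and $\rho>0$ satisfy
\[
\tr A_i\le\frac{u^2p_i}4\quad(i\ge1),\qquad
x^\top A_0x+\sum_{i\ge1}\min(x^\top A_ix,\rho p_i)\ge\theta\quad(\|x\|=1).
\]
Then $\mathbb P\{\lambda_{\min}(X)\le\theta-3u\}\le\ell\exp(-u^4/(5\rho))$.
\end{theorem}

\begin{lemma}[Lower isometry after erasures]\label{lem:rip}
There is an absolute $c>0$ with the following property. Let $\Gamma\le c$, and let $R\subseteq V$ contain each $i$ independently with probability $p_i\in[w_i/2,w_i]$. With probability at least $1-\delta/8$, for all directions $(j,h)$ and all $|J|\le2k$,
\[
\sum_{i\notin V}|f_i^*h|^2+\sum_{i\in R\setminus(H_j\cup J)}\frac{|f_i^*h|^2}{p_i}\ge\frac49 .
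\]
\end{lemma}

To state the accuracy of the trimmed sums, put $\bar\sigma=\sigma/\sqrt{n\min_iw_i}$ and
\[
\Delta(q)=\sqrt\Gamma\,\|x_0-q\|+\bar\sigma\sqrt{\ell+\Lambda},\qquad
\mathcal N(K)=\frac\sigma{\sqrt n}\sup_{(j,h)}\Big|\sum_{i\in K}\re\big(\overline{f_i^*h}\,g_i\big)\Big| .
\]

\begin{lemma}[Accuracy of trimmed correlations]\label{lem:trim}
There is an absolute $C_1\ge1$ such that the following holds for $k=\lceil C_1\Lambda\rceil$. Fix $x_0$, $q$, a set $K\supseteq[n]\setminus V$, and the noise on $K$. Let $R\subseteq[n]\setminus K$ contain each $i$ independently with probability $p_i\in[w_i/2,w_i]$, independently of the noise. With probability at least $1-\delta/8$, every direction $(j,h)$ has a set $J^*$ with $|J^*|\le k$ and
\[
|T_q(j,h;J\cup J^*)-\langle h,x_0-q\rangle|\le C\Delta(q)+\mathcal N(K)\qquad\text{for all }|J|\le k .
\]
On this event the same bound holds for $|\Psi_q(j,h)-\langle h,x_0-q\rangle|$.
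\end{lemma}

\section{Optimized sampling}\label{s:opt}

The local coherences bound the measurements of every unit vector of $\T$. To make $\Gamma$ small it is enough to bound them up to a small loss of energy.

\begin{definition}[Clipped coherences]
Let $0<\kappa<1$. A vector $\beta\in[0,1]^n$ is a \emph{$\kappa$-clipped coherence vector} if $\sum_i(|f_i^*h|^2-\beta_i^2)_+\le\kappa$ for all unit $h\in\T$. Minimizing over these vectors, set
\[
m^\star(\kappa)=\min_\beta\sum_i\min\{1,(\ell+\Lambda)\beta_i^2/\kappa\}.
\]
\end{definition}

\begin{proposition}[Weights from clipped coherences]\label{prop:w}
Let $\beta$ be $\kappa$-clipped. Suppose that $w_i\ge\min\{1,(\alpha_i^2+\Lambda\beta_i^2)/\kappa\}$ for all $i$, or that $w_i\ge\min\{1,(\ell+\Lambda)\beta_i^2/\kappa\}$ for all $i$. Then $\Gamma(w)\le4\kappa$.
\end{proposition}

With $\kappa=c/4$, Theorem~\ref{main} therefore applies to suitable weights with
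\[
m\lesssim\min\{\|\alpha\|^2,\ell\|\beta\|^2\}+\|\beta\|^2\log(2\ell M/\delta).
\]
The choice $\beta=\alpha$ is always allowed and returns weights of the form $w^\circ$.

\begin{theorem}[Optimal number of measurements]\label{optimal}
Let $0<\kappa\le c/4$. There are weights with $m\le2m^\star(\kappa)$ such that, for each $x_0$, with probability at least $1-\delta$,
\[
\|\tilde x-x_0\|^2\le(1+C\kappa)\|x^\perp\|^2+\frac{C\sigma^2}m\Big(\ell+\log\frac M\delta\Big).
\]
Conversely, if the hypotheses of Theorem~\ref{lower} hold and $\log(1/\delta)\ge\ell+\log M$, then $m\ge m^\star(\kappa)/30$.
\end{theorem}

\section{Toy examples}\label{s:toy}

\textbf{A product becomes a sum.} Let $\T=W\T_0$, where $W$ is a real standard Gaussian matrix with $n$ rows and $\T_0$ is a fixed union of $M$ subspaces of dimension $\ell$. Put $t=\ell+\Lambda$ and assume $n\ge Ct$. With probability at least $1-\delta$,
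\begin{equation}\label{generic}
\alpha(I)^2\lesssim\frac{|I|\log(en/|I|)+t}n\qquad\text{for all nonempty }I .
\end{equation}
Indeed, $\sum_{i\in I}|f_i^*x|^2\le\|P_Ix\|^2$ for a real orthogonal projection $P_I$ of rank at most $2|I|$. On each subspace of $\T_0$, the norm of $P_IW$ is at most $\sqrt{2|I|}+\sqrt\ell+v$, and the smallest singular value of $W$ is at least $\sqrt n-\sqrt\ell-v$. Each bound fails with probability at most $e^{-v^2/2}$ \cite{DS}. Take $v^2=4|I|\log(en/|I|)+2\Lambda$ in the first and $v^2=2\Lambda$ in the second, and sum over sets and subspaces.

For uniform weights and $t\le m<n$, \eqref{generic} gives $\Gamma\lesssim(t/m)\log(em/t)$. So $m\asymp\ell+\Lambda$ suffices. On the other hand, $w^\circ$ saturates at most $m$ rows. If $m/n$ is a small enough constant, these rows have squared coherence at most $1/2$ by \eqref{generic}. Summing over the other rows gives $L^2\ge\sum_{i\in V}\alpha_i^2\ge\frac12\sum_{i\in V}\tr A_{1,i}\ge\ell/4$. Thus \eqref{old-m} requires $m\gtrsim\min(n,\ell\Lambda)$.

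This covers the ReLU networks with Gaussian last layer studied in \cite{Berk}, where both $\ell$ and $\log M$ are linear in the latent dimension up to logarithms. An argument special to random weights already improves on the coherence bound there \cite{NP}. Here the linear rate comes from a deterministic condition on the prior.

\textbf{No logarithm for a subspace.} Let $F=\Id$ and index the coordinates by $(a,\omega)\in[N]\times\{\pm1\}^d$. Let $\Q=\T$ consist of the vectors $x_{a,\omega}=2^{-d/2}\langle z_a,\omega\rangle$ with $z_a\in\R^d$. Then $\ell=Nd$, $\alpha_i^2=\ell/n$ and $L^2=\ell$. Unit vectors of $\T$ satisfy $\sum_ix_i^4\le3N/n$, so Cauchy--Schwarz gives $\Gamma(w^\circ)\le\ell/m+\sqrt{3N\Lambda/m}$. For $d\ge\Lambda$ it suffices that $m\asymp\ell$, whereas \eqref{old-m} requires $\ell\Lambda$.

\textbf{Least squares does not satisfy (a).} Let $F=\Id$, $\sigma=0$ and $x_0=e_1$, and let $\Q$ be the line of constant vectors. Take $w_i=m/n=2\delta$ with $m=C\log n$ and $n$ large, so that $\Gamma\le c$. With probability greater than $\delta$, the first row and at most $2m$ others are sampled. The exact least-squares solution then has norm at least $\sqrt n/(2m+1)$, although $\|x^\perp\|\le\|x_0\|=1$.

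\section{Proofs}\label{s:proofs}

We use three standard facts.
\begin{itemize}
\item[(F1)] If $B$ is real-linear of rank at most $\ell$ and $g$ is standard Gaussian, then $\|Bg\|\le\|B\|(\sqrt\ell+\sqrt{2x})$ with probability at least $1-e^{-x}$. This is Gaussian concentration.
\item[(F2)] Let $Z_i(\cdot)$ be independent processes and $\epsilon_i$ independent random signs. If $\phi$ is $2$-Lipschitz and $\phi(0)=0$, then $Y=\sup_h|\sum_i(\phi(Z_i(h))-\E\phi(Z_i(h)))|$ satisfies $\E Y\le8\,\E\sup_h|\sum_i\epsilon_iZ_i(h)|$. This is symmetrization and contraction \cite[Theorem 4.12]{LT}.
\item[(F3)] If also $|\phi|\le t$ and $\sup_h\sum_i\E\phi(Z_i(h))^2\le v$, then $Y\le C(\E Y+\sqrt{vx}+tx)$ with probability at least $1-e^{-x}$. This is Talagrand's inequality \cite{Mas}.
\end{itemize}
Our processes are continuous in $h$, so all suprema may be taken over countable sets. Note also that $\Lambda\ge2$ and $\ell Me^{-2\Lambda}\le\delta/16$.

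\subsection{The lower tail inequality}

\begin{proof}[Proof of Theorem~\ref{tail}]
Put $B_i=A_i/(u^2p_i)$ for $i\ge1$. Then $\tr B_i\le1/4$ and $\sum_ip_iB_i\preceq u^{-2}\Id$.

\textbf{Step 1: good indices.} For each $\tau\subseteq[N]$ we construct $\G(\tau)\subseteq[N]\setminus\tau$ such that
\begin{equation}\label{good}
\sum_{i\notin\G(\tau)}p_i\le\frac{5|\tau|}{u^2},\qquad
\sum_{i\in\tau:\ i\in\G(\tau\setminus\{i\})}B_i\preceq\Id .
\end{equation}
For $s\in[0,1]^\tau$ let $Y(s)=\Id-\sum_{i\in\tau}s_iB_i$. Maximize $\sum_is_i+\log\det Y(s)$ subject to $Y(s)\succ0$. The objective tends to $-\infty$ as $Y(s)$ becomes singular, so a maximizer exists. Fix one and call its matrix $Y_\tau$. The $i$th partial derivative there is $1-\tr(Y_\tau^{-1}B_i)$. It is nonnegative if $s_i>0$ and nonpositive if $s_i<1$. Hence
\[
\tr(Y_\tau^{-1}-\Id)=\sum_{i\in\tau}s_i\tr(Y_\tau^{-1}B_i)\le|\tau| .
\]
Define $\G(\tau)=\{i\notin\tau:\tr((Y_\tau^{-1}-\Id)B_i)<1/4\}$. As $Y_\tau^{-1}-\Id$ is psd, Markov's inequality gives $\sum_{i\notin\G(\tau)}p_i\le|\tau|+4|\tau|/u^2$. This proves the first part of \eqref{good}.

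Now let $i\in\tau$ with $i\in\G(\tau\setminus\{i\})$. Write $s,Y$ for the maximizer and matrix of $\tau\setminus\{i\}$, and $s',Y'$ for those of $\tau$. Then $\tr(Y^{-1}B_i)<1/2$. Adding the first-order conditions of the two problems in their common coordinates gives
\[
\sum_{j\in\tau\setminus\{i\}}(s_j'-s_j)\tr\big((Y'^{-1}-Y^{-1})B_j\big)\le0 .
\]
Since $Y-Y'=\sum_{j\ne i}(s_j'-s_j)B_j+s_i'B_i$, this says that
\[
\tr\big((Y'^{-1}-Y^{-1})(Y-Y')\big)\le s_i'\tr\big((Y'^{-1}-Y^{-1})B_i\big).
\]
Let $\lambda$ be the largest eigenvalue of $P=Y^{1/2}Y'^{-1}Y^{1/2}$, so that $Y'^{-1}\preceq\lambda Y^{-1}$. The left side equals $\tr(P+P^{-1}-2\Id)\ge(\lambda-1)^2/\lambda$. If $\lambda>1$, the right side is at most $(\lambda-1)/2$. So $\lambda\le2$ in all cases, and $\tr(Y'^{-1}B_i)<1$. This forces $s_i'=1$. The second sum in \eqref{good} is therefore at most $\Id-Y_\tau\preceq\Id$.

\textbf{Step 2: a quadratic form inequality.} Let $\psi$ be a vector-valued function of $\xi$. Expand it as $\psi=\sum_\tau\psi_\tau\prod_{i\in\tau}\chi_i$, where $\chi_i=(\xi_i-p_i)/\sqrt{p_i(1-p_i)}$. These products are orthonormal, so $\E\|\psi\|^2=\sum_\tau\|\psi_\tau\|^2$ and
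\[
\mathcal D(\psi):=\sum_\tau|\tau|\|\psi_\tau\|^2=\sum_ip_i(1-p_i)\,\E\big\|\psi|_{\xi_i=1}-\psi|_{\xi_i=0}\big\|^2 .
\]
When $\xi_i=1$ we have $\chi_i=b_i:=\sqrt{(1-p_i)/p_i}$. Conditioning on this event gives
\[
\E\,\psi^\top X\psi=\sum_\tau\psi_\tau^\top A_0\psi_\tau+\sum_\tau\sum_{i\notin\tau}\big\|A_i^{1/2}(\psi_\tau+b_i\psi_{\tau\cup\{i\}})\big\|^2 .
\]
Keep only the terms with $i\in\G(\tau)$, and apply $\|v+v'\|^2\ge(1-u)(\|v\|^2-\|v'\|^2/u)$ to each. By the hypothesis and the first part of \eqref{good},
\[
A_0+\sum_{i\in\G(\tau)}A_i\succeq\Big(\theta-\frac{5\rho|\tau|}{u^2}\Big)\Id .
\]
Group the subtracted terms by $\tau\cup\{i\}$. Since $b_i^2A_i\preceq u^2B_i$, the second part of \eqref{good} gives
\[
\sum_\tau\sum_{i\in\G(\tau)}b_i^2\|A_i^{1/2}\psi_{\tau\cup\{i\}}\|^2\le u^2\,\E\|\psi\|^2 .
\]
As $(1-u)(\theta-u)\ge\theta-2u$, we conclude that
\begin{equation}\label{form}
\E\,\psi^\top X\psi\ge(\theta-2u)\,\E\|\psi\|^2-\frac{5\rho}{u^2}\mathcal D(\psi).
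\end{equation}

\textbf{Step 3: the Laplace transform.} For $t\ge0$ let $G(t)=\E\tr e^{-tX}$. Apply \eqref{form} to each column of $e^{-tX/2}$ and sum. The left sides add up to $-G'(t)$, and the squared norms add up to $G(t)$.

To bound the $\mathcal D$ terms, let $X_i=X-\xi_iA_i/p_i$ and $\varphi(s)=\tr\exp(-t(X_i+sA_i/p_i))$. This function is convex and nonincreasing. The Golden--Thompson inequality $\tr(e^Ae^B)\ge\tr e^{A+B}$ gives
\[
\big\|e^{-t(X_i+A_i/p_i)/2}-e^{-tX_i/2}\big\|_F^2\le\varphi(0)+\varphi(1)-2\varphi(\tfrac12)\le\varphi(0)-\varphi(\tfrac12)\le\frac t{2p_i}\tr(A_ie^{-tX_i}).
\]
Also $(1-p_i)\E\tr(A_ie^{-tX_i})=\E[(1-\xi_i)\tr(A_ie^{-tX})]\le\E\tr(A_ie^{-tX})$. So the $\mathcal D$ terms add up to at most $tG(t)/2$, and
\[
-\frac{G'(t)}{G(t)}\ge\theta-2u-\frac{5\rho t}{2u^2}.
\]
Integrate, using $G(0)\le\ell$. By Markov's inequality,
\[
\mathbb P\{\lambda_{\min}(X)\le\theta-3u\}\le e^{t(\theta-3u)}G(t)\le\ell\exp\Big(-ut+\frac{5\rho t^2}{4u^2}\Big).
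\]
The choice $t=2u^3/(5\rho)$ finishes the proof.
\end{proof}

\subsection{Lower isometry on a union of subspaces}

\begin{proof}[Proof of Lemma~\ref{lem:heavy}]
Any set of weight greater than $t\ge1$ has a subset $I'$ with $t/2\le w(I')\le t$. Take a single element of weight at least $t/2$ if there is one, and otherwise add elements one at a time.

If $w(I)>t$, such a subset satisfies $\gamma<\sum_{i\in I'}|f_i^*h|^2\le\mu_t$, a contradiction. So $w(I)\le t$ and $\alpha(I)^2\le\mu_t\le\gamma$.

If $r\le\mu_\ell$, then $\tr A_{j,i}\le2\alpha_i^2\le2\Gamma w_i$ on $V$, and $H_j$ is empty. Otherwise $\mu_\ell\le\Gamma$. If $w(H_j)>\ell$, a subset $I'$ as above, with $t=\ell$, satisfies $\ell\Gamma<\tr\sum_{i\in I'}A_{j,i}\le\ell\mu_\ell$, again a contradiction. So $\alpha(H_j)^2\le\mu_\ell\le\Gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rip}]
Obtain $R'$ by keeping each element of $R$ independently with probability $1/2$. Its inclusion probabilities are $p_i/2\ge w_i/4$. On $U_j$ consider
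\[
X_j=\sum_{i\notin V}A_{j,i}+\sum_{i\in R'\setminus H_j}\frac{2A_{j,i}}{p_i}.
\]
Apply Theorem~\ref{tail} with $u=1/30$, $\rho=8c/\Lambda$ and $\theta=1-2c$, where $c\le u^2/32$. The trace condition holds by the definition of $H_j$. For a unit $h\in U_j$, clipping affects only the rows in $I(h)$, and $H_j\cup I(h)$ carries energy at most $2c$ by Lemma~\ref{lem:heavy}. This verifies the second condition. Since $\theta-3u\ge8/9$,
\[
\mathbb P\big\{\min_j\lambda_{\min}(X_j)<8/9\big\}\le\ell M\exp\big(-u^4\Lambda/(40c)\big).
\]
Suppose that the conclusion fails for $R$, and fix a witness $(j,h,J)$. With conditional probability at least $2^{-2k}$ the set $R'$ avoids $J$, and then $\langle h,X_jh\rangle<8/9$. The failure probability is thus at most $2^{2k}\ell M\exp(-u^4\Lambda/(40c))$. As $k\lesssim\Lambda$, this is at most $\ell Me^{-2\Lambda}$ for a small enough absolute $c$.
\end{proof}

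\subsection{Trimmed correlations}

\begin{proof}[Proof of Lemma~\ref{lem:trim}]
Let $e=F(x_0-q)$, $\Delta=\Delta(q)$ and $t=\Delta/\Lambda$. Fix $j$. For $i\notin K\cup H_j$ put
\[
Z_i(h)=\frac{\mathbf 1_{\{i\in R\}}}{p_i}\re\Big(\overline{f_i^*h}\,\big(e_i+\sigma g_i/\sqrt n\big)\Big).
\]
These are independent linear functions of $h\in U_j$. For unit $h$, write $Z_i=Z_i'+Z_i''$, where $Z_i''=\mathbf 1_{\{i\in R\cap I(h)\}}p_i^{-1}\re(\overline{f_i^*h}\,e_i)$. By Lemma~\ref{lem:heavy}, Cauchy--Schwarz and the definition of $I(h)$,
\begin{equation}\label{split}
\sum_i\E|Z_i''|\le\sqrt\Gamma\|e\|\le\Delta,\qquad
\sum_i\E Z_i'^2\le\frac{4\Gamma\|e\|^2}\Lambda+2\bar\sigma^2\le4t\Delta .
\end{equation}
If $\Delta=0$, all $Z_i$ vanish and \eqref{trimmed} below is trivial. Assume $\Delta>0$, and let
\[
\phi_1(z)=\max(-t,\min(z,t)),\qquad\phi_2(z)=\min(t,(2|z|-t)_+).
\]
Both functions are $2$-Lipschitz and bounded in absolute value by $\min(|z|,t)$. We have
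\[
\min(|Z_i|,t)^2\le2Z_i'^2+2t|Z_i''|,\qquad(|Z_i|-t/2)_+\le|Z_i''|+Z_i'^2/(2t).
\]
Also, $|z-\phi_1(z)|$ and $\phi_2(z)/2$ are at most $(|z|-t/2)_+$. So \eqref{split} gives, for $a=1,2$,
\[
\sum_i\E\phi_a(Z_i)^2\le10t\Delta,\qquad\sum_i\E|Z_i-\phi_1(Z_i)|\le3\Delta,\qquad\sum_i\E\phi_2(Z_i)\le6\Delta .
\]
Expanding in an orthonormal basis of $U_j$ and using $i\notin H_j$,
\[
\E\sup_h\Big|\sum_i\epsilon_iZ_i(h)\Big|^2\le\sum_i\frac{\tr A_{j,i}}{p_i}\Big(|e_i|^2+\frac{\sigma^2}n\Big)\le4\Gamma\|e\|^2+2\ell\bar\sigma^2\le4\Delta^2 .
\]
Apply (F2) and (F3) with $x=2\Lambda$, for both functions and every $j$. With probability at least $1-2Me^{-2\Lambda}\ge1-\delta/8$, all directions satisfy
\[
\Big|\sum_i\phi_1(Z_i(h))-\sum_i\E Z_i(h)\Big|\le C_1\Delta,\qquad\sum_i\phi_2(Z_i(h))\le C_1\Delta ,
\]
for an absolute constant $C_1\ge1$.

Let $J^*=\{i:|Z_i(h)|>t\}$. The second bound gives $|J^*|\le C_1\Lambda\le k$. Outside $J^*$ we have $Z_i=\phi_1(Z_i)$, and $|\phi_1|\le t$ everywhere. So for all $|J|\le k$,
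\begin{equation}\label{trimmed}
\Big|\sum_{i\notin J\cup J^*}Z_i(h)-\sum_i\E Z_i(h)\Big|\le C_1\Delta+2kt\le C\Delta .
\end{equation}
Finally, $\langle h,x_0-q\rangle=\sum_{i=1}^n\re(\overline{f_i^*h}\,e_i)$. The rows outside $K\cup H_j$ contribute $\sum_i\E Z_i(h)$. Those in $H_j\setminus K$ contribute at most $\sqrt\Gamma\|e\|\le\Delta$ in absolute value. The contribution of $K$ is within $\mathcal N(K)$ of $\sum_{i\in K}c_i$. This proves the bound on $T_q$. For $\Psi_q$, take $J=J^*$ to bound it from above and $J'=J^*$ to bound it from below.
\end{proof}

\subsection{Signal recovery and union bounds}

\begin{proof}[Proof of Lemma~\ref{lem:ls}]
Let $h=\hat x-\Pi_\Q x_0$, which lies in some $U_j$, and let $\zeta=\sigma\widetilde Dg/\sqrt m$. Let $P_j$ be the orthogonal projection onto $\Phi U_j$ for the real inner product. Comparing the objective at $\hat x$ and at $\Pi_\Q x_0$ gives
\[
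\|\Phi h\|^2\le2\|\Phi h\|\big(\|\Phi x^\perp\|+\|P_j\zeta\|\big)+\varepsilon .
\]
Hence $\|h\|\le\frac32\|\Phi h\|\le3\|\Phi x^\perp\|+3\|P_j\zeta\|+\frac32\sqrt\varepsilon$. Since $\|P_j\widetilde D\|=\|\widetilde DP_j\|\le\nu$, the claim follows from (F1) with $x=\log(4M/\delta)$ and a union bound over $j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:agg}]
Translate so that $z=0$, and let $q=\Pi_\Q x_0$. Then $\|a\|\le\|q\|$ and $\|b+a/2\|\le\|q+a/2\|$. The latter inequality rearranges to $\|b\|^2\le\|q\|^2+\frac13(\|a-b\|^2-\|a-q\|^2)$. For $\bar x=(a+b)/2$, the parallelogram law gives
\[
\|\bar x\|^2\le\|q\|^2-\tfrac16\|a-q\|^2-\tfrac1{12}\|a-b\|^2 .
\]
Now $2(\bar x-q)=2(a-q)+(b-a)$, and both differences lie in $\T$. Therefore
\begin{align*}
\|\bar x-x_0\|^2-\|q-x_0\|^2&=\|\bar x\|^2-\|q\|^2-2\langle\bar x-q,x_0\rangle\\
&\le\big(2E\|a-q\|-\tfrac16\|a-q\|^2\big)+\big(E\|a-b\|-\tfrac1{12}\|a-b\|^2\big)\le9E^2 .\qedhere
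\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
\textbf{Part (a).} The sets $K_1$ and $K_2$ are independent of the noise. By (F1), with probability at least $1-\delta/8$,
\[
\max\{\mathcal N(K_1),\mathcal N(K_2)\}\le\bar\sigma(\sqrt\ell+2\sqrt\Lambda).
\]
Let $q^*=\Pi_\Q x_0$. Apply Lemma~\ref{lem:rip}, and Lemma~\ref{lem:trim} with $q=q^*$, to the first batch. On the resulting events, every direction has a set $J^*$ with $|J^*|\le k$ and
\[
|T_{q^*}(j,h;J\cup J^*)|\le E_1:=C\big(\|x^\perp\|+\bar\sigma\sqrt{\ell+\Lambda}\big)\qquad(|J|\le k).
\]
So the objective of step 1 is at most $E_1$ at $q^*$. For any other $q\in\Q$, the unit vector $h=(q^*-q)/\|q^*-q\|$ lies in some $U_j$. Replacing $q^*$ by $q$ increases each $c_i$ by $\|q^*-q\|\,|f_i^*h|^2$. By Lemma~\ref{lem:rip},
\[
\Psi^{(1)}_q(j,h)\ge\min_{|J|\le k}T_q(j,h;J\cup J^*)\ge\tfrac49\|q^*-q\|-E_1 .
\]
The objective is continuous and, by this bound, coercive on the closed set $\Q$. So a minimizer $q_1$ exists and $\|q_1-q^*\|\le\frac92E_1$.

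Now condition on $R_1$ and on the noise on $K_2$, which determine $q_1$. Each $i\notin K_2$ lies in $R_2$ independently with probability $w_i/(2-w_i)\in[w_i/2,w_i]$, and the remaining noise is unaffected. By Lemma~\ref{lem:trim}, outside an event of probability $\delta/8$, all directions satisfy
\[
|\Psi^{(2)}_{q_1}(j,h)-\langle h,x_0-q_1\rangle|\le E_2:=C\Delta(q_1)+\mathcal N(K_2).
\]
On the earlier events, $E_2\lesssim\sqrt\Gamma\|x^\perp\|+\bar\sigma\sqrt{\ell+\Lambda}$. Since $x_0$ is a competitor in step 2, $|\langle h,z-x_0\rangle|\le2E_2$ for all unit $h\in\T$. Lemma~\ref{lem:agg} gives $\|\tilde x-x_0\|^2\le\|x^\perp\|^2+36E_2^2$. This is the claim, because $\ell+\Lambda\lesssim\ell+\log(M/\delta)$. The four excluded events have total probability at most $\delta/2$.

\textbf{Part (b).} Lemma~\ref{lem:rip} with $p=w$ and $J=\emptyset$ gives $\|\Phi h\|\ge\frac23\|h\|$ on $\T$ with probability at least $1-\delta/8$. On this event, if $h\in\T$ and $\|\Phi h\|=1$, then
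\[
\|\widetilde D\Phi h\|^2\le\frac mn+\frac94\sum_{i\in V}\xi_i\frac{m\alpha_i^2}{nw_i^2}.
\]
The sum has mean at most $m\,r(w)$, so it is at most $2m\,r(w)/\delta$ with probability at least $1-\delta/2$. Also $\|\widetilde D\|^2\le m/(n\min_iw_i)$. Thus Lemma~\ref{lem:ls} applies with the stated $\nu$, and the total failure probability is at most $7\delta/8$.
\end{proof}

\subsection{The lower bound and the optimized weights}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $I$ consist of rows with $w_i'<1$, and let $w'(I)\le3\log(1/\delta)$. Then $w(I)\le\frac15\log(1/\delta)$. The sample misses $I$ with probability at least $e^{-2w(I)}\ge\delta^{2/5}>2\delta$.

Take distinct $q,q'\in\Q$. Put $h=q'-q$, $v=\sum_{i\in I}(f_i^*h)f_i$ and $a=\|v\|^2/\|h\|^2$. It suffices to show that $a\le\kappa$, and we may assume $a>0$. The signal $x_1=q+v/a$ has the same measurements as $q$ outside $I$, and
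\[
\|x_1-q\|^2=\|h\|^2/a,\qquad\|x_1-q'\|^2=(1-a)\|h\|^2/a .
\]
Run the decoder on $q$ and on $x_1$ with the same selectors and the same internal randomness. With positive probability $I$ is missed and both runs succeed. Success on $q$ means that the output is $q$, so the output on $x_1$ is also $q$. Success on $x_1$ then gives $1\le(1+\kappa)(1-a)$, and hence $a\le\kappa$.

If $\log(1/\delta)\ge\ell+\log M$, then $\ell+\Lambda\le3\log(1/\delta)$, since $\log(2\ell)\le\ell$. In that case $\Gamma(w')\le\mu_\ell(w')+\mu_\Lambda(w')\le2\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:w}]
Every set satisfies $\alpha(I)^2\le\kappa+\sum_{i\in I}\beta_i^2$. Under the first condition this gives $\mu_\Lambda\le2\kappa$, and also $r\le\kappa$. Under the second it gives $\mu_\ell,\mu_\Lambda\le2\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{optimal}]
Let $t=\ell+\Lambda$, and let $\beta$ attain $m^\star=m^\star(\kappa)\in(0,n]$. The weights $w_i=\max\{\min(1,t\beta_i^2/\kappa),m^\star/n\}$ satisfy $m\le2m^\star$ and $n\min_iw_i\ge m/2$. Proposition~\ref{prop:w} and Theorem~\ref{main}(a) give the first claim.

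For the converse, Theorem~\ref{lower} gives $\mu_t(w')\le\kappa$. Set $\beta_i^2=2\kappa w_i'/t$ if $w_i'<1$, and $\beta_i=1$ otherwise. By Lemma~\ref{lem:heavy} applied to $w'$, this vector is $\kappa$-clipped. Hence $m^\star\le2\sum_iw_i'\le30m$.
\end{proof}

\end{document}
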